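# The Sample Cost of Unknown Couplings in Data-Driven Small-Gain Stabilization of Infinite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaker, Mironchenko, Nejati and Lavaei (2026a) stabilize infinite networks of unknown polynomial subsystems from data by a small-gain argument. When only norm bounds on the couplings are known, their condition can require more than $nd$ samples, where $n$ is the subsystem dimension and $d$ is the number of neighbors. This paper determines how far that cost can be reduced. Suppose that the small-gain condition survives multiplying the coupling bounds by $1+\varepsilon$, with $\varepsilon\le1$. Suppose also that the sample points can be prescribed, and that upper bounds on the subsystem gains are available and themselves satisfy the small-gain condition. For fixed dictionaries, the worst-case number of noise-free samples needed for a small-gain certificate is then $\Theta(\min\{d,\varepsilon^{-2}\})$. Over all topologies it is $(4+o(1))\,n/\varepsilon^2$ as $\varepsilon\to0$. The lower bound loses at most a factor of four for arbitrary sample points, including single trajectories. For scalar subsystems and large $d$, fewer than $\varepsilon^{-2}$ samples cannot in the worst case guarantee stabilization by any admissible feedback, even if they are chosen adaptively and at random.

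## 1. Introduction

Small-gain theory proves that a network is stable without using its interconnection weights. It needs only an input-to-state stability (ISS) estimate for each subsystem and bounds on the couplings, even for infinite networks (Kawan et al., 2021). One may therefore hope to stabilize an unknown network without learning the weights. The difficulty is that each measured derivative mixes the local dynamics with the unknown contribution of the neighbors.

### 1.1 Key Challenges and Recent Studies

Zaker et al. (2026a) construct ISS Lyapunov functions and controllers from data, and compose them to make an infinite network uniformly globally asymptotically stable (UGAS). With dictionaries of sizes $N$ and $M$, their rank condition calls for $N+M$ samples if the couplings are known, and for $N+M+nd$ samples otherwise (their Remark 3.11). Their dense case studies, where $d$ reaches 1800, assume known couplings. So does their subsequent work on linear networks (Zaker et al., 2026b). It has remained open whether the term $nd$ is necessary.

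### 1.2 Literature Overview

We use data informativity in the sense of van Waarde et al. (2020). For finite networks, Steentjes et al. (2021) assume that the stacked local and neighbor data have full row rank. Nakano et al. (2025) handle unknown weights by measuring the interconnection input separately. Berberich et al. (2020) combine prior bounds with data in robust design, and Peregudin and Dinh (2026) find the shortest experiments for a single linear plant. We know of no earlier bound on the number of samples in terms of the small-gain margin.

Our experiment draws on matrix probing, which uses graph colorings (Curtis et al., 1974) and nearly orthogonal vectors (Bekas et al., 2007). An inverse-square rate is known to be optimal for randomized estimation of a matrix diagonal, with the error summed over the rows (Amsel et al., 2024). Here the guarantee must hold at each of infinitely many subsystems, and the lower bounds concern stabilization rather than estimation.

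### 1.3 Our Contributions

Let $T^*(d,\varepsilon)$ be the worst-case number of prescribed, noise-free samples needed for a small-gain certificate, given a margin $\varepsilon$ and gain bounds that satisfy the small-gain condition (Problem 2.4).

*(i)* We give a finite-energy experiment whose length is independent of the degree (Theorem 3.5). It tolerates small noise under a robustness assumption. On the dense topologies of Zaker et al. (2026a), their condition for unknown couplings needs $N+nd$ samples wherever the samples are placed (Proposition 4.1).

*(ii)* We prove a matching lower bound (Theorem 4.2 and Corollary 4.3), so that

$$\tfrac49\,n\min\{d,\varepsilon^{-2}\}\le T^*(d,\varepsilon)\le N+M+n\min\{d,8\varepsilon^{-2}\}.$$

With no bound on the degree, $T^*(\infty,\varepsilon)=(4+o(1))\,n/\varepsilon^2$ as $\varepsilon\to0$.

*(iii)* For scalar subsystems and large degree, we show that the order $\varepsilon^{-2}$ cannot be improved by centralized feedback, other stability tests, or adaptive randomized sampling (Theorem 4.5).

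The upper bound requires the sample points to be prescribed, for example by reinitializing the network. Single trajectories do not suffice in this generality (Remark 4.4).

### 1.4 Organization

Section 2 states the problem. Section 3 constructs the experiment and the controllers, and Section 4 proves the lower bounds. Section 5 evaluates the bounds in three cases, and Section 6 concludes.

### 1.5 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for its induced norm, and $\|\cdot\|_F$ for the Frobenius norm. The spectral radius of a bounded operator on $\ell^1$ is $r(\cdot)$. Vertical stacking is written $[A;B]$, and $\partial\mathcal V$ is the gradient as a row vector.

## 2. Problem Description

### 2.1 Infinite Networks

For $i\in\mathbb N^+$, consider the subsystem

$$\dot x_i=R_i\phi(x_i,u_i)+D_iw_i,\qquad w_i=(x_j)_{j\in\mathbf M_i},\qquad \phi(x,u)=[\mathcal F(x);\mathcal G(x)u]. \tag{2.1}$$

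Here $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and $\mathbf M_i\subset\mathbb N^+\setminus\{i\}$ is a known finite set. The dictionaries of monomials $\mathcal F(x)=\Psi(x)x\in\mathbb R^N$ and $\mathcal G(x)\in\mathbb R^{M\times m}$ are known and common to all subsystems. The matrices $R_i$ and $D_i$ are unknown.

**Assumption 2.1.** The entries of $\phi$ are linearly independent polynomials, and the first $n$ are the coordinates of $x$. Bounds $\|D_i\|\le\varkappa_i$ are known.

The topology has *degree at most $d$* if every $\mathbf M_i$ has at most $d$ elements. It is *undirected* if $j\in\mathbf M_i$ implies $i\in\mathbf M_j$. Network states and inputs lie in $\ell^2$. A feedback $\ell^2\to\ell^2$ is *admissible* if it is Lipschitz on bounded sets.

### 2.2 Small-Gain Certificates

**Definition 2.2.** A *small-gain family* consists of $C^1$ functions $\mathcal V_i$, local feedbacks $u_i(x_i)$ that together form an admissible feedback, and constants $\underline\alpha_i,\overline\alpha_i,\kappa_i>0$ and $\rho_i\ge0$, such that:

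- $\underline\alpha_i|x|^2\le\mathcal V_i(x)\le\overline\alpha_i|x|^2$ for all $x\in\mathbb R^n$;
- $\underline\alpha_i$ and $\kappa_i$ are bounded away from zero, and $\overline\alpha_i$ and $\rho_i$ are bounded;
- the matrix $\Theta$ with entries $\rho_i/\underline\alpha_j$ for $j\in\mathbf M_i$, and zero otherwise, is bounded on $\ell^1$, and $\Omega=\operatorname{diag}(\kappa_i^{-1})\Theta$ satisfies $r(\Omega)<1$.

The family is a *certificate* for the network (2.1) if, for all $i$, $x$ and $w$,

$$\partial\mathcal V_i(x)\big(R_i\phi(x,u_i(x))+D_iw\big)\le-\kappa_i\mathcal V_i(x)+\rho_i|w|^2. \tag{2.2}$$

A well-posed closed-loop network with a certificate is UGAS (Kawan et al., 2021; Zaker et al., 2026a, Theorem 4.1).

The *gain* of subsystem $i$ is $g_i=\rho_i/(\kappa_i\underline\alpha_i)$. Let $\Gamma(g)$ have entries $g_i$ for $j\in\mathbf M_i$, and zero otherwise. It is similar to $\Omega$ through $\operatorname{diag}(\underline\alpha_i)$, so $r(\Gamma(g))=r(\Omega)$.

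**Definition 2.3.** Let $b\ge1$ and $\nu\ge0$. A small-gain family is *$(b,\nu)$-robust* for $(R_i)$ if, for all $i$, $x$ and $s\ge0$,

$$\partial\mathcal V_i(x)R_i\phi+|\partial\mathcal V_i(x)|\,\big(b\varkappa_is+\nu|\phi|\big)\le-\kappa_i\mathcal V_i(x)+\rho_is^2, \tag{2.3}$$

where $\phi=\phi(x,u_i(x))$. It is *within the budgets* $\bar g=(\bar g_i)$ if $g_i\le\bar g_i$ for all $i$. A network has *margin $\varepsilon$ within $\bar g$* if it has a $(1+\varepsilon,0)$-robust family within $\bar g$.

A $(1,0)$-robust family is a certificate whenever $\|D_i\|\le\varkappa_i$. Multiplying each $\rho_i$ by $b^2$ makes it $(b,0)$-robust, provided $b^2r(\Omega)<1$. The families produced by Theorem 3.7 of Zaker et al. (2026a) satisfy (2.3) with $b=1$ and $\nu=0$. They therefore give every margin below $r(\Omega)^{-1/2}-1$.

### 2.3 Data Collection

Take $T$ sample points $(x(t),u(t))$ of the network. Let $\mathbf X_i$, $\mathbf W_i$, $\mathbf J_i$ and $\mathbf L_i$ have columns $x_i(t)$, $w_i(t)$, $\mathcal F(x_i(t))$ and $\phi(x_i(t),u_i(t))$, respectively. The measured derivatives satisfy

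$$\mathbf X_i^{\mathsf d}=R_i\mathbf L_i+D_i\mathbf W_i-\Delta_i,\qquad\Delta_i\Delta_i^\top\preceq\Lambda_i\Lambda_i^\top, \tag{2.4}$$

with $\Lambda_i$ known. The data are *noise-free* if all $\Lambda_i=0$.

A network is *consistent* if it obeys the bounds $\varkappa_i$ and satisfies (2.4) for some $\Delta_i$. The data are *informative* if one family is a certificate for all consistent networks. Margins and budgets guide the experiment but do not restrict the consistent set, so a certificate is valid even if they were guessed wrongly. A *prescribed experiment* is a list of sample points fixed in advance.

> **Problem 2.4.** Fix the dictionaries, $d\in\mathbb N^+\cup\{\infty\}$ and $\varepsilon>0$. Find the least number $T^*(d,\varepsilon)$ with the following property. For every topology of degree at most $d$, all bounds $\varkappa_i$, and all budgets with $r(\Gamma(\bar g))<1$, some prescribed experiment of at most that length gives informative noise-free data for every network with margin $\varepsilon$ within $\bar g$.

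## 3. Data-Driven Design from Degree-Independent Experiments

Throughout this section, $\Gamma=\Gamma(\bar g)$ is bounded on $\ell^1$ and $r(\Gamma)<\varrho$. Problem 2.4 corresponds to $\varrho=1$.

### 3.1 Experiment Design

Each subsystem receives an amplitude and a short signature vector, chosen so that its neighbors interfere little with it. We use the following result of K. Ball; see Girão et al. (2017, Lemma 3).

**Lemma 3.1.** *Let $(\omega_{ij})$ be a finite nonnegative square matrix with zero diagonal and row sums at most one. For every $K\ge1$, there is a $K$-coloring $\chi$ of the indices with $\sum_{j:\chi(j)=\chi(i)}\omega_{ij}\le2/K$ for all $i$.*

**Lemma 3.2.** *In each case below, there are positive amplitudes $(a_i)\in\ell^2$, unit vectors $f_i\in\mathbb R^k$, and vectors $z_i\in\mathbb R^k$ with $z_i^\top f_i=1$, such that*

$$\bar g_ic_i^2\le\varrho\beta\ \text{ for all } i,\qquad c_i^2:=\sum_{j\in\mathbf M_i}\frac{a_j^2}{a_i^2}\,(z_i^\top f_j)^2. \tag{3.1}$$

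*(a) $k\ge1$ is arbitrary and $\beta=2/k$.*

*(b) $k=p^2$ for a prime $p\equiv3\pmod4$, and $\beta=p^{-2}+2p^{-3}$.*

*(c) The topology is undirected, $k\ge1$ is arbitrary, and $\beta=1/k$.*

*(d) The degree is at most $d<\infty$, $k=d+1$, and $\beta=0$.*

**Proof.** Put $v^0=(2^{-i})_i$ and $v=\sum_{l\ge0}\varrho^{-l}\Gamma^lv^0$. The series converges in $\ell^1$, every $v_i$ is positive, and $\Gamma v=\varrho(v-v^0)\le\varrho v$. Set $a_i=\sqrt{v_i}$. Define $\omega_{ij}=\bar g_iv_j/(\varrho v_i)$ for $j\in\mathbf M_i$, and zero otherwise. The row sums of $\omega$ are at most one, and (3.1) becomes

$$\sum_j\omega_{ij}(z_i^\top f_j)^2\le\beta.$$

Lemma 3.1 extends to $\omega$. Indeed, color its finite leading blocks and take a pointwise convergent subsequence of the colorings. The inequalities pass to the limit because each row has finite support.

(a) Take $K=k$, and let $f_i=z_i$ be the coordinate vector indexed by $\chi(i)$.

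(b) We use a variant of the Steiner frames of Fickus et al. (2012). Let $\psi:\mathbb F_p\to\{\pm1\}$ equal $1$ exactly on the squares, including zero. For $p\equiv3\pmod 4$, Paley's identity gives $\sum_y\psi(y)\psi(y+l)=-1$ for every $l\ne0$. For $(l_1,l_2,l_3)\in\mathbb F_p^3$, define a unit vector indexed by $(y,y')\in\mathbb F_p^2$. Its entry is $p^{-1/2}\psi(y+l_3)$ on the line $y'=l_1y+l_2$, and zero elsewhere.

Distinct vectors on the same line have inner product $-1/p$, and distinct lines share at most one point. Hence any two of these $p^3$ vectors have inner product at most $1/p$ in absolute value. Use them as $K=p^3$ colors, and let $f_i=z_i$ be the color of $i$. Neighbors of the same color contribute at most $2p^{-3}$, and the others at most $p^{-2}$.

(c) Following Lovász (1966), minimize the sum of $v_iv_j$ over monochromatic edges. Since $v\in\ell^1$, this sum is continuous on the compact space of $k$-colorings, so a minimizer $\chi$ exists. Recoloring a single vertex $i$ cannot decrease it. Thus the neighbors of color $\chi(i)$ carry at most a fraction $1/k$ of $\sum_{j\in\mathbf M_i}v_j$. Choose $f_i=z_i$ as in (a).

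(d) Let $f_i$ be the normalization of $(1,i,\dots,i^d)^\top$. Any $d+1$ of these vectors are independent, so $z_i$ can be chosen orthogonal to all $f_j$ with $j\in\mathbf M_i$. ∎

The experiment has length $T=N+M+n(k-1)$. Its sample points are

$$x_i(t)=a_i\Xi_tf_i,\qquad u_i(t)=a_i\upsilon_t,\qquad t=1,\dots,T, \tag{3.2}$$

where $\Xi_t\in\mathbb R^{n\times k}$ and $\upsilon_t\in\mathbb R^m$ are shared by all subsystems. These points lie in $\ell^2$.

**Lemma 3.3.** *For almost every choice of $(\Xi_t,\upsilon_t)_{t\le T}$, there are matrices $Z_i$, determined by the experiment, such that for all $i$, $x$ and $u$,*

$$\mathbf L_iZ_i=I,\qquad|\mathbf W_iZ_i\phi(x,u)|=c_i|x|. \tag{3.3}$$

**Proof.** Fix $i$. Consider the $nk$ entries of $\Xi$ together with the last $N+M-n$ entries of $\phi(a_i\Xi f_i,a_i\upsilon)$. We claim that these $T$ polynomials in $(\Xi,\upsilon)$ are linearly independent. In any linear relation, substitute $\Xi=xf_i^\top/a_i$ and $\upsilon=u/a_i$. A combination of the last $N+M-n$ entries of $\phi(x,u)$ then equals a linear function of $x$. By Assumption 2.1 its coefficients vanish, and then so do the remaining ones.

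Let $\mathbf S$ have columns $\operatorname{vec}\Xi_t$, and let $\mathbf H_i$ consist of the last $N+M-n$ rows of $\mathbf L_i$. By the claim, $\det[\mathbf S;\mathbf H_i]$ is a nonzero polynomial in $(\Xi_t,\upsilon_t)_{t\le T}$. Outside a countable union of null sets, we can therefore define for every $i$

$$Z_i=\begin{bmatrix}\mathbf S\\\mathbf H_i\end{bmatrix}^{-1}\begin{bmatrix}a_i^{-1}z_i\otimes I_n&0\\0&I\end{bmatrix}.$$

Since $\mathbf X_j=a_j(f_j^\top\otimes I_n)\mathbf S$, we have $\mathbf X_jZ_i=(a_j/a_i)(z_i^\top f_j)[I_n\ \ 0]$. Also $\mathbf H_iZ_i=[0\ \ I]$. Taking $j=i$, and then $j\in\mathbf M_i$, gives (3.3). ∎

By (3.3), the unknown couplings affect only the linear part of the estimated dynamics. This is what keeps the guarantee global.

### 3.2 Input-to-State Stabilizing Controllers

The next lemma trades margin for model error without changing the gains.

**Lemma 3.4.** *Let a family be $(b+\delta,\nu+\nu')$-robust for $(R_i)$, where $b\ge1$, $\delta>0$ and $\nu,\nu'\ge0$. Suppose that $g_ic_i^2\le\delta^2$ and*

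$$|(R_i'-R_i)\phi(x,u)|\le\varkappa_ic_i|x|+\nu'|\phi(x,u)|$$

*for all $i$, $x$ and $u$. After $\kappa_i$ and $\rho_i$ are multiplied by $b/(b+\delta)$, the family is $(b,\nu)$-robust for $(R_i')$, with the same gains and the same $\Omega$.*

**Proof.** Given $x$ and $s$, put $s'=(bs+c_i|x|)/(b+\delta)$. The left side of (2.3) for $(R_i',b,\nu,s)$ is at most the left side for $(R_i,b+\delta,\nu+\nu',s')$. It is therefore at most $-\kappa_i\mathcal V_i+\rho_is'^2$.

We have $\rho_ic_i^2|x|^2/\delta^2\le\kappa_i\underline\alpha_i|x|^2\le\kappa_i\mathcal V_i$. Convexity of the square then gives

$$\rho_is'^2\le\frac b{b+\delta}\,\rho_is^2+\frac\delta{b+\delta}\,\kappa_i\mathcal V_i.$$

The resulting bound is $\frac b{b+\delta}(-\kappa_i\mathcal V_i+\rho_is^2)$. The common factor cancels in $g_i$ and in $\Omega$. ∎

**Theorem 3.5.** *Let $\varepsilon>0$ and $\nu\ge0$. Choose $(k,\beta)$ from Lemma 3.2 with $4\varrho\beta\le\varepsilon^2$, and collect the $N+M+n(k-1)$ samples (3.2), chosen as in Lemma 3.3. Assume $\|\Lambda_i\|\|Z_i\|\le\nu$ for all $i$, and put $\hat R_i=\mathbf X_i^{\mathsf d}Z_i$.*

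*(a) If the true $(R_i)$ have a $(1+\varepsilon,2\nu)$-robust family within $\bar g$, then $(\hat R_i)$ have a $(1+\varepsilon/2,\nu)$-robust family within $\bar g$, with the same $\mathcal V_i$ and $u_i$.*

*(b) Every $(1+\varepsilon/2,\nu)$-robust family for $(\hat R_i)$ within $\bar g$ becomes a certificate for all consistent networks once $\kappa_i$ and $\rho_i$ are divided by $1+\varepsilon/2$.*

*In particular, the noise-free data of every network with margin $\varepsilon$ within $\bar g$ are informative.*

**Proof.** For any consistent network, including the true one, (2.4) and (3.3) give $\hat R_i-R_i=D_i\mathbf W_iZ_i-\Delta_iZ_i$. Hence

$$|(\hat R_i-R_i)\phi(x,u)|\le\varkappa_ic_i|x|+\nu|\phi(x,u)|.$$

Within the budgets, $g_ic_i^2\le\varrho\beta\le\varepsilon^2/4$. Apply Lemma 3.4 with $\delta=\varepsilon/2$. Passing from the true model to $(\hat R_i)$ proves (a). Passing from $(\hat R_i)$ to a consistent model gives a $(1,0)$-robust family for that model, which proves (b). ∎

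**Remark 3.6.** Take $\mathcal V_i=x^\top\Phi_i^{-1}x$ and $u_i=\mathbf K_i(x)\Phi_i^{-1}x$ with $\Phi_i\succ0$, and put $Y_i=[\Psi(x)\Phi_i;\mathcal G(x)\mathbf K_i(x)]$. By Young's inequality and a Schur complement, (2.3) holds for $\hat R_i$ if $\rho_i>0$, $\gamma_i(x)>0$ and, for all $x$,

$$\begin{bmatrix}\hat R_iY_i+Y_i^\top\hat R_i^\top+\kappa_i\Phi_i+(b^2\varkappa_i^2/\rho_i+\gamma_i\nu^2)I&Y_i^\top\\Y_i&-\gamma_iI\end{bmatrix}\preceq0.$$

The budget constraint is $\rho_i\Phi_i\preceq\kappa_i\bar g_iI$. This sufficient test has size $n+N+M$, the size that Zaker et al. (2026a) obtain for known couplings.

**Remark 3.7.** The tolerated noise $\nu/\|Z_i\|$ tends to zero along the network, because the samples lie in $\ell^2$. Suppose instead that bounded samples are allowed and $\bar g_i\operatorname{Card}(\mathbf M_i)\le\varrho$. Then cases (a) and (b) of Lemma 3.2 work with $a_i=1$. Only finitely many distinct $Z_i$ occur, so a uniform noise level is tolerated when $\nu>0$.

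## 4. Lower Bounds for Infinite Networks

Write $\bar d=d+1$. The *band topology* has $\mathbf M_i=\{i+1,\dots,i+d\}$. The *clustered topology* splits $\mathbb N^+$ into consecutive clusters of $\bar d$ indices, and $\mathbf M_i$ consists of the other members of the cluster of $i$.

### 4.1 The Existing Matrix Inequality

Put $\mathbf Q_i=[\mathbf L_i;\mathbf W_i]$. For unknown couplings, Assumption 3.5 of Zaker et al. (2026a) requires a symmetric block matrix to be negative semidefinite for every $x$. With $P_i\succ0$, its lower-left and lower-right blocks are

$$[\Psi(x)P_i^{-1};\,\mathcal G(x)\mathbf K_i(x);\,0]+\gamma_i(x)\mathbf Q_i\mathbf X_i^{\mathsf d\top}\qquad\text{and}\qquad-\gamma_i(x)\mathbf Q_i\mathbf Q_i^\top.$$

They note that this may be feasible when $\mathbf Q_i$ is rank deficient. That possibility does not remove the term $nd$.

**Proposition 4.1.** *On the band or clustered topology, feasibility of this condition for all subsystems implies $T\ge N+nd$.*

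**Proof.** Suppose $y_1^\top\mathbf J_i+y_2^\top\mathbf W_i=0$. Then $y=[y_1;0;y_2]$ satisfies $y^\top\mathbf Q_i=0$, so it annihilates the lower-right block. By semidefiniteness, it also annihilates the lower-left block. Thus $y_1^\top\Psi(x)=0$ for all $x$. This gives $y_1^\top\mathcal F\equiv0$, so $y_1=0$.

In both topologies, $\mathbf M_i\supseteq\{i+1,\dots,\bar d\}$ for $i\le\bar d$. Apply the preceding fact for $i=1,\dots,\bar d$ in turn. It shows that the $N+nd$ rows of $[\mathbf J_1;\mathbf X_2;\dots;\mathbf X_{\bar d}]$ are independent. ∎

### 4.2 Arbitrary Small-Gain Certificates

For the remaining lower bounds, take the clustered topology with $\varkappa_i=1$ and

$$\dot x_i=-\lambda_ix_i+h(x_i,u_i)+D_iw_i,\qquad\lambda_i>0. \tag{4.1}$$

The proofs cover two choices of $h$. The first is $h=0$, with feedback $u_i=0$, which is available for every dictionary. The second is $h(x,u)=|x|^2(x+u)$, with feedback $u_i=-x_i$, when $m=n$ and the dictionaries contain these terms. In the second case, an isolated subsystem has finite escape times without control and is fully actuated away from the origin.

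In both cases, $\mathcal V_i=|x|^2$ satisfies (2.3) with $\nu=0$ and

$$\kappa_i=\lambda_i,\qquad\rho_i=b^2/\lambda_i,\qquad g_i=b^2/\lambda_i^2. \tag{4.2}$$

**Theorem 4.2.** *Let $\lambda_i=\lambda=(1+\varepsilon)\sqrt d$, so that (4.1) has every margin below $\varepsilon$. Let $q\le T$ be the rank of $\mathbf X=[\mathbf X_1;\dots;\mathbf X_{\bar d}]$.*

*(a) If all true $D_i$ are zero, then informative noise-free data, however generated, satisfy*

$$q>\frac{n(d+1)}{(1+\varepsilon\sqrt d)^2}.$$

*(b) For every prescribed experiment, there are true couplings with $\|D_i\|\le1$ for which the noise-free data can be informative only if*

$$q>\frac{n(d+1)}{(1+\varepsilon\sqrt d/2)^2}.$$

**Proof.** Put $c=1$ in case (a) and $c=2$ in case (b). If $q=n\bar d$, there is nothing to prove, so assume $q<n\bar d$.

*Step 1: poorly observed directions.* This is a trace argument in the spirit of Welch (1974). Let $\Pi$ be the orthogonal projector onto the range of $\mathbf X$. Let $\tau_i\in[0,1]$ be the least eigenvalue of its $i$-th diagonal $n\times n$ block, with unit eigenvector $e_i$. Then $\sum_{i\le\bar d}\tau_i\le q/n$. Let $\tilde e_i\in\mathbb R^{n\bar d}$ have $e_i$ in block $i$ and zeros elsewhere.

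If $\tau_i=0$, then $\Pi\tilde e_i=0$, so $e_i^\top\mathbf X_i=0$. If $\tau_i>0$, we claim that some unit vector $y_i$ satisfies

$$\eta_ie_i^\top\mathbf X_i+y_i^\top\mathbf W_i=0,\qquad\eta_i=\sqrt{1/\tau_i-1}. \tag{4.3}$$

For $\tau_i<1$, the vector $(I-\Pi)\tilde e_i$ annihilates $\mathbf X$, has squared norm $1-\tau_i$, and has $i$-th block $(1-\tau_i)e_i$. Its other blocks therefore have total squared norm $\tau_i(1-\tau_i)$, and rescaling gives (4.3). For $\tau_i=1$, the diagonal block of $\Pi$ is the identity. Any unit vector in $\ker\Pi$ then has zero $i$-th block and gives (4.3).

*Step 2: consistent alternatives.* Take the true coupling to be $D_i=(1-c)e_iy_i^\top$ if $i\le\bar d$ and $\tau_i>0$, and zero otherwise. In case (a), all of these are zero.

Let $\tau_i>0$ and $0\le\theta\le c$. Add $\theta\eta_ie_ie_i^\top$ to the linear part of subsystem $i$, and add $\theta e_iy_i^\top$ to $D_i$. By (4.3), the data do not change. The new coupling has norm $|1-c+\theta|\le1$, so the new network is consistent. If $\tau_i=0$, any multiple of $e_ie_i^\top$ can be added to the linear part.

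*Step 3: lower bounds on the gains.* Assume that the data are informative, with gains $g_i$. Consider a consistent subsystem with linear part $-\lambda I+\mu e_ie_i^\top$ and coupling $D$, and suppose $Dw^0=(\lambda-\mu)e_i$. Evaluate (2.2) at $x=\xi e_i$ and $w=\xi w^0$. The left side is $\partial\mathcal V_i(x)h(x,u_i(x))$. This is $o(\xi^2)$ as $\xi\to0$, because $u_i$ and $\partial\mathcal V_i$ are continuous and $\partial\mathcal V_i(0)=0$. Hence $g_i|w^0|^2\ge1$.

If $\tau_i=0$ or $c\eta_i\ge\lambda$, Step 2 allows $\mu=\lambda$ and $w^0=0$, which is impossible. So $\tau_i>0$ and $c\eta_i<\lambda$ for all $i\le\bar d$. Taking $\theta=c$ and $w^0=(\lambda-c\eta_i)y_i$ yields

$$g_i\ge(\lambda-c\eta_i)^{-2}.$$

*Step 4: the small-gain condition.* The first cluster block of $\Gamma(g)$ has a positive Perron vector $v$ with eigenvalue $r_1<1$. By the arithmetic–geometric mean inequality,

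$$r_1v_i=g_i\sum_{j\ne i}v_j\ge d\,g_i\Big(\prod_{j\ne i}v_j\Big)^{1/d}.$$

Multiplying over $i\le\bar d$ gives $d(\prod_ig_i)^{1/\bar d}<1$. Therefore

$$\sqrt d<\prod_i(\lambda-c\eta_i)^{1/\bar d}\le\lambda-\frac c{\bar d}\sum_i\eta_i.$$

Finally, $\eta_i\ge\tau_i^{-1/2}-1$, and Jensen's inequality gives

$$\sqrt{n\bar d/q}-1\le\frac1{\bar d}\sum_i\eta_i<\frac{\varepsilon\sqrt d}c.$$

Solving for $q$ proves both claims. ∎

**Corollary 4.3.** *For every finite $d$ and every $\varepsilon>0$,*

$$\tfrac49\,n\min\{d,\varepsilon^{-2}\}\le\frac{n(d+1)}{(1+\varepsilon\sqrt d/2)^2}\le T^*(d,\varepsilon)\le N+M+n\min\{d,8\varepsilon^{-2}\}.$$

*For fixed dictionaries, $T^*(\infty,\varepsilon)=(4+o(1))\,n/\varepsilon^2$ as $\varepsilon\to0$. If Problem 2.4 with $d=\infty$ is restricted to undirected topologies, its answer lies between $4n/\varepsilon^2$ and $4n/\varepsilon^2+N+M$ for every $\varepsilon>0$.*

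**Proof.** Apply Theorem 4.2(b) with $h=0$ and a parameter $\varepsilon'>\varepsilon$. By (4.2), the network has margin $\varepsilon$ within the budgets $\bar g_i=(1+\varepsilon)^2/\lambda^2$, and $r(\Gamma(\bar g))=d\bar g_i<1$. Letting $\varepsilon'\downarrow\varepsilon$ gives the second inequality. The first follows from $d^{-1/2}+\varepsilon/2\le\frac32\max\{d^{-1/2},\varepsilon\}$. The third is Theorem 3.5 with $k=d+1$ or $k=\lceil8/\varepsilon^2\rceil$.

Letting $d\to\infty$ gives the lower bound $4n/\varepsilon^2$, and the clustered topology is undirected. For undirected topologies, use Lemma 3.2(c) with $k=\lceil4/\varepsilon^2\rceil$. For general topologies, use Lemma 3.2(b). By the prime number theorem for arithmetic progressions, the least suitable prime is $(2+o(1))/\varepsilon$. ∎

For fixed $d$ and sufficiently small $\varepsilon$, the corollary gives $T^*(d,\varepsilon)\ge n(d+1)$. The term $nd$ is thus necessary near the small-gain boundary.

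**Remark 4.4.** For $h=0$ and $D_i=0$, every trajectory of the network in Theorem 4.2 stays on a ray, so $q\le1$. If $n(d+1)\ge(1+\varepsilon\sqrt d)^2$, no single trajectory of any length is informative. Some assumption on excitation is therefore needed in Theorem 3.5.

### 4.3 Arbitrary Controllers and Adaptive Experiments

We now drop Lyapunov functions and decentralization. In an *adaptive experiment*, each sample point is a measurable function of a random seed and the derivatives observed so far.

**Theorem 4.5.** *Let $n=1$, $1\le T<\varepsilon^{-2}$ and $\varrho>(1+\varepsilon)^2$. For all sufficiently large $d$, there are budgets with $r(\Gamma(\bar g))<\varrho$ and the following property. For every adaptive experiment of length $T$, some network (4.1) with margin $\varepsilon$ within $\bar g$ produces noise-free data that are, with probability one, consistent with a network that is unstable under every admissible feedback.*

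With $\varrho\to1$, Theorem 3.5 handles the same class using $(4+o(1))/\varepsilon^2$ samples as $\varepsilon\to0$. It is therefore within a factor $4+o(1)$ of every such method.

**Proof.** Describe the linear part of a cluster by a $\bar d\times\bar d$ matrix $\mathcal A$, with $\mathcal A_{ii}=-\lambda_i$ and with $D_i$ as the off-diagonal part of row $i$. Since $T<\varepsilon^{-2}$, we can fix $\theta$ with $(1+\varepsilon)^2(1+T^{-1/2})^{-2}<\theta<1$.

*Step 1: two open sets.* For $\bar d>4$, let $\mathcal O$ be the bounded open set of matrices with

$$\|D_i\|<1,\qquad\sqrt{\bar d}-2<\lambda_i<2\bar d,\qquad\sum_i(1+\varepsilon)^2\lambda_i^{-2}<\theta.$$

Suppose that all cluster matrices lie in $\mathcal O$. With the gains (4.2) for $b=1+\varepsilon$, the column sums of $\Gamma(g)$ are below $\theta$. The network thus has margin $\varepsilon$ within $\bar g_i=(1+\varepsilon)^2/(\sqrt{\bar d}-2)^2$. For large $d$, we have $r(\Gamma(\bar g))=d\bar g_i<\varrho$.

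Let $\mathcal U$ be the open set of matrices with all $\|D_i\|<1$ and an eigenvalue of positive real part. An admissible feedback is bounded on the unit ball. There, the state $y$ of a cluster obeys $\dot y=\mathcal Ay+O(|y|^2)$, uniformly in the other states. If $\mathcal A\in\mathcal U$ for some cluster, Lyapunov's instability theorem by first approximation shows that the origin is unstable.

*Step 2: indistinguishable members.* Put $\lambda_0=\sqrt{\bar d}-1$. For an orthogonal projector $\Pi$ of rank at most $T$, set $\tau_i=\Pi_{ii}$, $\hat\tau_i=\tau_i+\bar d^{-2}$ and

$$\mathcal A^-(\Pi)=-\lambda_0I-\operatorname{diag}(\hat\tau_i^{-1/2})(I-\Pi).$$

This matrix has $\|D_i\|^2=\tau_i(1-\tau_i)/\hat\tau_i<1$. Its diagonal satisfies $\lambda_0\le\lambda_i<2\bar d$ and $\lambda_i\ge\sqrt{\bar d}-2+\hat\tau_i^{-1/2}$.

For $a\ge0$, the function $\tau\mapsto(a+\tau^{-1/2})^{-2}$ has derivative $(1+a\sqrt\tau)^{-3}$, so it is increasing and concave. Since $\sum_i\hat\tau_i\le T+1/\bar d$, it follows that

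$$\sum_i\lambda_i^{-2}\le\Big(1-2/\sqrt{\bar d}+(T+1/\bar d)^{-1/2}\Big)^{-2}.$$

The right side tends to $(1+T^{-1/2})^{-2}$. Hence, for large $d$, every $\mathcal A^-(\Pi)$ lies in $\mathcal O$.

For $v\in[-1,1]^{\bar d}$ with $|v|^2\ge\bar d-T$, set

$$\mathcal A^+(v)=-\lambda_0I+vv^\top/\sqrt{\bar d}.$$

This matrix has $\|D_i\|^2\le d/\bar d$ and an eigenvalue at least $1-T/\sqrt{\bar d}$. It lies in $\mathcal U$ once $\bar d>T^2$. Such a $v$ exists in $\ker\Pi$, because a vertex of $[-1,1]^{\bar d}\cap\ker\Pi$ has at most $T$ coordinates in $(-1,1)$. For that choice,

$$\mathcal A^-(\Pi)\Pi=\mathcal A^+(v)\Pi=-\lambda_0\Pi. \tag{4.4}$$

Both families of matrices are compact. Choose $\zeta>0$ so that the closed Frobenius balls of radius $\zeta$ about their members lie in $\mathcal O$ and $\mathcal U$, respectively.

*Step 3: a random network.* As in lower bounds for matrix–vector queries (Braverman et al., 2020), we track a conditional distribution. Draw the cluster matrices independently and uniformly from $\mathcal O$, independently of the seed.

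For each cluster, form nested orthogonal projectors $\Pi_t$ of rank $t$ whose ranges contain its first $t$ sampled states. When a sample adds no new direction, add the first coordinate vector outside the current range. After sample $t$, reveal $\mathcal A\Pi_t$ for every cluster. This includes everything the experiment has observed.

The seed and the information revealed by time $t$ determine every $\Pi_{t+1}$. Conditioning a uniform distribution on a fixed linear measurement leaves it uniform on the fiber. By induction, given the seed and this information, the cluster matrices are independent, and each is uniform on its slice

$$\{\mathcal A'\in\mathcal O:\mathcal A'\Pi_t=\mathcal A\Pi_t\}.$$

*Step 4: some cluster remains ambiguous.* Put $F_t=(\mathcal A+\lambda_0I)\Pi_t$, and call a cluster *quiet* at time $t$ if $\|F_t\|_F\le\zeta t/T$. All clusters are quiet at time zero. For a cluster that is quiet at time $t<T$, consider the ball

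$$\{\mathcal A^-(\Pi_{t+1})+F_t+E:\ E\Pi_t=0,\ \|E\|_F\le\zeta/T\}.$$

By (4.4) and the choice of $\zeta$, this ball lies in the slice, and all its members are quiet at time $t+1$. It has the same dimension as the slice. The cluster therefore stays quiet with conditional probability at least

$$\big(\zeta/(T\operatorname{diam}\mathcal O)\big)^{\bar d^2}>0.$$

By conditional independence and the second Borel–Cantelli lemma, infinitely many clusters remain quiet after each step, almost surely.

Take a cluster that is quiet at time $T$. Replace its matrix by $\mathcal A^+(v)+F_T\in\mathcal U$, with $v\in\ker\Pi_T$ as in Step 2. By (4.4), the data do not change. By Step 1, the new network is unstable under every admissible feedback. Finally, Fubini's theorem gives a fixed true network for which a quiet cluster exists at time $T$ for almost every seed. ∎

## 5. Case Studies

Table 1 evaluates the bounds for the dimensions and band topologies of the three dense examples of Zaker et al. (2026a), now with unknown couplings. The entries are formula values for noise-free data, $\varrho=1$ and the stated hypothetical margins. They are not simulation results. The margins $1$, $1/2$ and $1/5$ use $k=8$, $32$ and $11^2$, respectively.

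**Table 1.** Samples necessary for the existing condition (Proposition 4.1) and sufficient by Theorem 3.5.

| System | $(n,N,M)$ | $d$ | Existing condition | $\varepsilon=1$ | $\varepsilon=1/2$ | $\varepsilon=1/5$ |
|---|---|---|---|---|---|---|
| Spacecraft | $(3,6,3)$ | 1800 | $\ge5406$ | 30 | 102 | 369 |
| Lorenz | $(3,6,3)$ | 1000 | $\ge3006$ | 30 | 102 | 369 |
| Academic | $(2,5,3)$ | 500 | $\ge1005$ | 22 | 70 | 248 |

## 6. Conclusion

With prescribed noise-free samples and known gain budgets, the worst-case cost of unknown couplings is governed by the smaller of the degree and the inverse square of the small-gain margin. For small-gain certificates over all topologies, the cost is asymptotically $4n/\varepsilon^2$. For arbitrary methods and scalar subsystems, we have located the leading constant only between one and four. Its value remains open, as does the best length of a single-trajectory experiment under controllability assumptions.

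## References

Amsel, N., Chen, T., Duman Keles, F., Halikias, D., Musco, C. and Musco, C. (2024). Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379.

Bekas, C., Kokiopoulou, E. and Saad, Y. (2007). An estimator for the diagonal of a matrix. *Applied Numerical Mathematics* 57.

Berberich, J., Scherer, C. W. and Allgöwer, F. (2020). Combining prior knowledge and data for robust controller design. arXiv:2009.05253.

Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. (2020). The gradient complexity of linear regression. *Conference on Learning Theory*.

Curtis, A. R., Powell, M. J. D. and Reid, J. K. (1974). On the estimation of sparse Jacobian matrices. *Journal of the Institute of Mathematics and its Applications* 13.

Fickus, M., Mixon, D. G. and Tremain, J. C. (2012). Steiner equiangular tight frames. *Linear Algebra and its Applications* 436.

Girão, A., Kittipassorn, T. and Popielarz, K. (2017). Generalised majority colourings of digraphs. arXiv:1701.03780.

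Kawan, C., Mironchenko, A., Swikir, A., Noroozi, N. and Zamani, M. (2021). A Lyapunov-based small-gain theorem for infinite networks. *IEEE Transactions on Automatic Control* 66(12).

Lovász, L. (1966). On decomposition of graphs. *Studia Scientiarum Mathematicarum Hungarica* 1.

Nakano, T., Aboudonia, A., Eising, J., Martinelli, A., Dörfler, F. and Lygeros, J. (2025). Dissipativity-based data-driven decentralized control of interconnected systems. arXiv:2509.14047.

Peregudin, A. and Dinh, N. T. (2026). Minimal experiments for robust stabilization: information, spectral geometry, and duration. arXiv:2610.02187.

Steentjes, T. R. V., Lazar, M. and Van den Hof, P. M. J. (2021). Guaranteed $\mathcal H_\infty$ performance analysis and controller synthesis for interconnected linear systems from noisy input-state data. arXiv:2103.14399.

van Waarde, H. J., Eising, J., Trentelman, H. L. and Camlibel, M. K. (2020). Data informativity: a new perspective on data-driven analysis and control. *IEEE Transactions on Automatic Control* 65(11).

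Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory* 20(3).

Zaker, M., Mironchenko, A., Nejati, A. and Lavaei, A. (2026a). Data-driven global stabilization of unknown infinite networks. arXiv:2604.11024.

Zaker, M., Mironchenko, A., Nejati, A. and Lavaei, A. (2026b). Data-driven stabilizing controller design for linear infinite networks. arXiv:2606.17509.
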